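\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\bE}{\mathbf E}
\newcommand{\bH}{\mathbf H}
\newcommand{\rd}{\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{\bf On Rotational Solutions of\\ Differentiated Elliptic Master Equations}
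\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study, in dimension $d$, the equation that Song and Yang obtain by differentiating the master equation of a discounted infinite-time mean field game. Our games have a controlled drift, unit noise, a quadratic control cost, and a smooth state cost with bounded derivatives, which need not be convex. For $d\le2$, every bounded classical solution is a gradient and gives a Nash equilibrium, and under Lasry--Lions monotonicity there is at most one. These conclusions fail for every $d\ge3$ and every discount rate, already for suitable costs without interaction. More precisely, for an open dense set of periodic costs in dimension three and every sufficiently small discount rate $r$, adding a suitable linear term of slope $O(r^{3/2})$ produces at least $(2r)^{-1/2}$ smooth periodic solutions with nonzero curl. The corresponding feedbacks satisfy the stochastic maximum principle from every initial state and are optimal from none. They bifurcate from a steady irrotational dynamo. For periodic potential games, in contrast, every spatially periodic bounded classical solution is a gradient, in any dimension.
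\end{abstract}

\noindent{\bf Keywords.} discounted mean field games, elliptic master equations, infinite-time FBSDEs, stochastic maximum principle, kinematic dynamo.

\section{Introduction}

Mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe the equilibria of a continuum of small players. Their probabilistic theory \cite{CD} replaces a player's optimization problem by the forward-backward stochastic differential equation (FBSDE) of the maximum principle. We ask how far this replacement is justified on an infinite horizon.

We use the discounted framework of Song and Yang \cite{SY}, with states in $\R^d$ and the simplest dynamics. Given a flow $(\mu_t)_{t\ge0}$ of population distributions, a representative player starting from $\xi$ minimizes
\begin{equation}\label{cost}
J^\mu(\xi;\beta)\triangleq\E\int_0^\infty e^{-rt}\Big(\frac12|\beta_t|^2+f(X^{\xi,\beta}_t,\mu_t)\Big)\rd t,
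\qquad X_t^{\xi,\beta}=\xi+\int_0^t\beta_s\,\rd s+B_t .
\end{equation}
The maximum principle leads to the control $\beta=-Y$ and the infinite-time FBSDE
\begin{equation}\label{fbsde}
\begin{cases}
\rd X_t=-Y_t\,\rd t+\rd B_t,\qquad X_0=\xi,\\
\rd Y_t=\big(rY_t-\nabla f(X_t,\cL_{X_t})\big)\rd t+Z_t\,\rd B_t .
\end{cases}
\end{equation}
Here $\nabla$ acts on $x$, and $\cL_{X_t}$ is the law of $X_t$. Looking for $Y_t=\cU(X_t,\cL_{X_t})$, one obtains from It\^o's formula the following equation for $\cU:\R^d\times\cP_2\to\R^d$, to be read componentwise:
\begin{equation}\label{master}
\begin{split}
r\,\cU(x,\mu)={}&\nabla f(x,\mu)-(\cU\cdot\nabla)\,\cU(x,\mu)+\frac12\Delta\cU(x,\mu)\\
&+\int\Big[\frac12\dv_{\tilde x}\partial_\mu\cU(x,\mu,\tilde x)-\partial_\mu\cU(x,\mu,\tilde x)\cdot\cU(\tilde x,\mu)\Big]\mu(\rd\tilde x).
\end{split}
\end{equation}
The gradient of a smooth solution of the elliptic master equation satisfies \eqref{master}, so we call \eqref{master} the differentiated master equation.

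Song and Yang work with $d=1$ and more general coefficients. When the Hamiltonian is convex in the state and the control, they show that the solution of their FBSDE is optimal \cite[Theorem 4.2]{SY}. Under a strong monotonicity condition they also prove weak uniqueness for the FBSDE and construct a viscosity solution of the differentiated equation \cite[Section 6]{SY}. In \cite{SY2,SY3}, under further smoothness and stability assumptions, they show that this solution is classical and equals the derivative of the value function. The infinite-horizon sufficiency theorems of \cite{MV,BZ,HL} also rely on convexity. Convexity in the state is not needed for the game itself: Cardaliaguet and Porretta \cite{CP} treat the discounted scalar master equation on the torus under Lasry--Lions monotonicity.

On a finite horizon, the maximum principle does not need this convexity either. For a given flow, nondegenerate noise makes the FBSDE uniquely solvable in every dimension \cite{MPY,Del}, so its solution is the optimal one. It is therefore natural to expect that every bounded smooth solution of \eqref{master} gives an equilibrium. We show that, for the class of smooth costs $f$ with bounded derivatives, this is true exactly when $d\le2$.

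In dimensions one and two, every bounded classical solution of \eqref{master} is the gradient of the representative player's value function. Under Lasry--Lions monotonicity there is at most one such solution (Theorem \ref{thm:2d}). For periodic potential games, the first conclusion holds in every dimension for solutions that are periodic in $x$ (Theorem \ref{thm:pot}).

Our main result is a counterexample in dimension three, arbitrarily close to the periodic potential case. Take $f(x,\mu)=f_0(x)+p\cdot x$, with $f_0$ periodic and $p\in\R^3$. Solutions of \eqref{master} that do not depend on $\mu$ are the solutions of
\begin{equation}\label{burgers}
rv=\frac12\Delta v-(v\cdot\nabla)v+\nabla f_0+p .
\end{equation}
For $p=0$, every solution that is periodic with respect to a sublattice of the periods of $f_0$ is a gradient. We prove that, for an open dense set of $f_0$ and every sufficiently small $r$, there is $p=O(r^{3/2})$ for which \eqref{burgers} has at least $(2r)^{-1/2}$ such periodic solutions with nonzero curl (Theorem \ref{thm:main}). Consequently, for every $d\ge3$ and $r>0$, there are costs for which sufficiency of the maximum principle and weak uniqueness for \eqref{fbsde} both fail among smooth, bounded, time-independent feedbacks (Corollary \ref{cor:main}). These costs involve no interaction. Example \ref{eg:wave} gives a periodic game with interaction in which \eqref{fbsde} has a rotational travelling wave for one initial law. We do not study solutions of \eqref{fbsde} that are not of feedback form.

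The proofs start from Batchelor's observation \cite{Bat} that vorticity obeys the same equation as a magnetic field in a conducting fluid. A rotational solution of \eqref{burgers} is a steady dynamo, with real growth rate $r$, whose magnetic field is its own vorticity. The two-dimensional result adapts Zeldovich's antidynamo theorem \cite{Zel}. The result on potential games uses the cancellation behind the Bresch--Desjardins entropy \cite{BD}. The counterexample uses long-wave perturbations of a periodic flow, as Roberts does \cite{Rob}, together with the homogenization of Maxwell's equations \cite{BLP}. The difficulty is that an optimal drift is irrotational and has no helicity, which rules out the usual helical dynamos. Random time-dependent potential flows have been studied as dynamos \cite{KRS}, but we need a steady flow and a real eigenvalue. We obtain them from the anisotropy of two effective conductivity matrices.

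Section \ref{sec:pre} contains the definitions, the vorticity equation and a verification lemma. Section \ref{sec:2d} treats $d\le2$, Section \ref{sec:pot} treats periodic potential games, and Section \ref{sec:3d} constructs the rotational solutions.

\section{Preliminaries}\label{sec:pre}

Fix $r>0$ and a filtered probability space with a $d$-dimensional Brownian motion $B$. Let $\cP_2$ be the space of probability measures on $\R^d$ with finite second moment, with the Wasserstein distance. Initial states $\xi$ are square integrable and $\mathcal F_0$-measurable, and $\mathcal F_0$ carries every law in $\cP_2$. Controls belong to the space $L^2_r$ of progressively measurable processes with $\E\int_0^\infty e^{-rt}|\beta_t|^2\rd t<\infty$. The following assumption is in force throughout.

\begin{assum}\label{as:f}
The function $f:\R^d\times\cP_2\to\R$ is smooth in $x$, and $f$ and its $x$-derivatives are jointly continuous. The function $f(0,\cdot)$ and each $x$-derivative of positive order are bounded.
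\end{assum}

As in \cite[Definition 3.2]{SY}, a Lipschitz function $\alpha^*(x,\mu)$ is a \emph{Nash equilibrium} for $\mu_0$ if the following holds. Let $\mu_t=\cL_{X_t}$, where $\rd X_t=\alpha^*(X_t,\mu_t)\rd t+\rd B_t$ and $\cL_{X_0}=\mu_0$. Then, for every $x$, the feedback $\alpha^*(\cdot,\mu_t)$ minimizes $J^\mu(x;\cdot)$.

\begin{defn}
(i) A \emph{bounded classical solution} of \eqref{master} is a solution $\cU$ such that $\cU$, $\nabla\cU$, $\partial_\mu\cU$ and $\nabla_{\tilde x}\partial_\mu\cU$ are bounded and jointly continuous, and $\nabla^2\cU$ is jointly continuous. Here $\partial_\mu$ is the Lions derivative.

(ii) A \emph{feedback solution} is a pair $(v,\mu)$, where $v\in C^{1,2}([0,\infty)\times\R^d;\R^d)$, $v$ and $\nabla v$ are bounded, and, for some initial state $\xi$,
\begin{equation}\label{system}
\begin{cases}
\partial_tv+\frac12\Delta v-(v\cdot\nabla)v+\nabla f(x,\mu_t)=rv,\\
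\mu_t=\cL_{X_t},\qquad \rd X_t=-v(t,X_t)\,\rd t+\rd B_t,\qquad X_0=\xi .
\end{cases}
\end{equation}
\end{defn}

\begin{lem}\label{lem:red}
(i) Let $\cU$ be a bounded classical solution of \eqref{master}. For every $\xi$ there is a feedback solution starting from $\xi$ with $v(t,x)=\cU(x,\mu_t)$.

(ii) For a feedback solution, all $x$-derivatives of $v$ and $\partial_tv$ are bounded and continuous. The triple $(X_t,v(t,X_t),\nabla v(t,X_t))$ solves \eqref{fbsde} in $L_r^2$.
\end{lem}

\begin{proof}
(i) Since $\cU$ is Lipschitz, the equation $\rd X_t=-\cU(X_t,\cL_{X_t})\rd t+\rd B_t$ is well posed. By the chain rule for flows of measures \cite[Vol.~I, Section 5.6]{CD}, $\partial_t[\cU(x,\mu_t)]$ equals the integral in \eqref{master} at $\mu=\mu_t$. This gives \eqref{system}.

(ii) We use the interior parabolic $L^q$ estimate with $q>d+2$ \cite[Chapter IV]{LSU}. It shows that a bounded solution of $\partial_tg+\frac12\Delta g-v\cdot\nabla g=h$ on $[0,\infty)\times\R^d$, with $v$ and $h$ bounded, has a bounded continuous gradient. Applying it inductively to difference quotients of the $x$-derivatives of $v$ bounds all these derivatives. The equation then gives the claim for $\partial_tv$. The last assertion is It\^o's formula.
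\end{proof}

For a feedback solution, put
\[
\omega_{ij}\triangleq\partial_iv_j-\partial_jv_i,\qquad |\omega|^2\triangleq\sum_{i<j}\omega_{ij}^2,\qquad
\theta_j\triangleq\sum_i\Big(\frac12\partial_i\omega_{ij}-v_i\omega_{ij}\Big).
\]
We call $v$ \emph{irrotational} if $\omega\equiv0$, and \emph{rotational} otherwise. We have $\Delta v_j=\sum_i\partial_i\omega_{ij}+\partial_j\dv v$ and $(v\cdot\nabla)v_j=\sum_iv_i\omega_{ij}+\frac12\partial_j|v|^2$. Hence \eqref{system} gives
\begin{align}
\partial_tv&=rv-\theta+\nabla\Big(\frac12|v|^2-\frac12\dv v-f(\cdot,\mu_t)\Big),\label{lamb}\\
\partial_t\omega_{ij}&=r\omega_{ij}-\partial_i\theta_j+\partial_j\theta_i .\label{vort}
\end{align}

\begin{lem}\label{lem:ver}
Let $(v,\mu)$ be an irrotational feedback solution. There is a function $u$ with $\nabla u=v$ such that, for every initial state $\xi'$ and every $\beta\in L^2_r$,
\begin{equation}\label{gap}
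J^\mu(\xi';\beta)=\E\,u(0,\xi')+\frac12\,\E\int_0^\infty e^{-rt}\big|\beta_t+v(t,X_t^{\xi',\beta})\big|^2\rd t .
\end{equation}
In particular, $u(0,\cdot)$ is the value function and $-v$ is the optimal feedback.
\end{lem}

\begin{proof}
Let $\tilde u(t,\cdot)$ be the potential of $v(t,\cdot)$ that vanishes at the origin. By \eqref{lamb},
\[
k(t)\triangleq\partial_t\tilde u+\frac12\Delta\tilde u-\frac12|\nabla\tilde u|^2+f(x,\mu_t)-r\tilde u
\]
does not depend on $x$. Setting $x=0$ shows that $k$ is bounded and continuous. Therefore $u\triangleq\tilde u+\int_t^\infty e^{-r(s-t)}k(s)\,\rd s$ satisfies
\[
\partial_tu+\frac12\Delta u-\frac12|\nabla u|^2+f(x,\mu_t)=ru,\qquad |u(t,x)|\le C(1+|x|).
\]
Apply It\^o's formula to $e^{-rt}u(t,X_t^{\xi',\beta})$ on $[0,T]$. Since $\E|X_T^{\xi',\beta}|\le Ce^{rT/2}$, the terminal term tends to zero, and we obtain \eqref{gap}.
\end{proof}

\section{Games in dimensions one and two}\label{sec:2d}

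In the plane the vorticity is a scalar density. Its total mass must grow at the discount rate, which is incompatible with boundedness.

\begin{thm}\label{thm:2d}
Let $d\le2$, and let Assumption \ref{as:f} hold.

(i) Every feedback solution is irrotational. If $\cU$ is a bounded classical solution of \eqref{master}, then $-\cU$ is a Nash equilibrium for every $\mu_0$, and $\cU(\cdot,\mu_0)$ is the gradient of the corresponding value function.

(ii) Suppose that $f$ is Lasry--Lions monotone, that is,
\begin{equation}\label{mono}
\int\big(f(x,\mu)-f(x,\mu')\big)(\mu-\mu')(\rd x)\ge0\qquad\text{for all }\mu,\mu'\in\cP_2 .
\end{equation}
Then \eqref{master} has at most one bounded classical solution.
\end{thm}

\begin{proof}
(i) By Lemmas \ref{lem:red} and \ref{lem:ver}, it suffices to prove the first assertion, which is trivial for $d=1$. For $d=2$ write $\omega=\omega_{12}$. Equation \eqref{vort} becomes
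\[
\partial_t\omega=r\omega-\frac12\Delta\omega+\dv(v\omega).
\]
By convexity, $\omega_\epsilon\triangleq(\omega^2+\epsilon^2)^{1/2}$ satisfies
\[
\partial_t\omega_\epsilon\ge(r+\dv v)\frac{\omega^2}{\omega_\epsilon}-\frac12\Delta\omega_\epsilon+v\cdot\nabla\omega_\epsilon .
\]
Let $\varphi(x)=\exp(-\delta\sqrt{1+|x|^2})$, with $\delta>0$ so small that $\frac12\Delta\varphi+v\cdot\nabla\varphi\le\frac r2\varphi$. Multiply by $\varphi$, integrate by parts, and let $\epsilon\to0$. For $I(t)\triangleq\int|\omega(t,x)|\varphi(x)\,\rd x$ we obtain
\[
I(t)-I(s)\ge\int_s^t\!\!\int|\omega|\Big(r\varphi-\frac12\Delta\varphi-v\cdot\nabla\varphi\Big)\ge\frac r2\int_s^tI,\qquad s\le t .
\]
Since $I$ is bounded and nonnegative, $I\equiv0$.

(ii) Let $\cU,\cU'$ be two solutions. Let $(v,\mu)$ and $(v',\mu')$ be the associated feedback solutions starting from the same $\xi$, with states $X,X'$ and controls $\beta,\beta'$. By \eqref{gap} and \eqref{mono},
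\begin{align*}
\frac12\,\E\int_0^\infty e^{-rt}|v-v'|^2(t,X_t)\,\rd t
&\le J^{\mu'}(\xi;\beta)-J^{\mu'}(\xi;\beta')+J^\mu(\xi;\beta')-J^\mu(\xi;\beta)\\
&=-\int_0^\infty\! e^{-rt}\!\int\big(f(x,\mu_t)-f(x,\mu_t')\big)(\mu_t-\mu'_t)(\rd x)\,\rd t\le0 .
\end{align*}
For $t>0$ the law of $X_t$ has full support, by Girsanov's theorem. Thus $v=v'$ by continuity, and $t=0$ gives $\cU(\cdot,\cL_\xi)=\cU'(\cdot,\cL_\xi)$.
\end{proof}

\section{Periodic potential games}\label{sec:pot}

In this section $d$ is arbitrary, $\Gamma\subset\R^d$ is a lattice of full rank, and space integrals are over $\T\triangleq\R^d/\Gamma$.

\begin{assum}\label{as:pot}
The cost $f$ is a continuous function of the images of $x$ and $\mu$ in $\T$ and $\cP(\T)$. There is $\Phi:\cP(\T)\to\R$ such that, for all $m,m'\in\cP(\T)$,
\[
\Phi(m')-\Phi(m)=\int_0^1\!\!\int f\big(x,(1-s)m+sm'\big)(m'-m)(\rd x)\,\rd s .
\]
\end{assum}

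This assumption passes to sublattices of full rank. It holds for $f=f_0(x)+\int K(x-y)\mu(\rd y)$ when $f_0$ and $K$ are smooth and periodic and $K$ is even. The next lemma does not use it.

\begin{lem}\label{lem:weight}
Let $(v,\mu)$ be a feedback solution with $v$ $\Gamma$-periodic in $x$. Let $\sigma(t,x)>0$ be a $C^1$ function that is $\Gamma$-periodic in $x$. Put $W\triangleq v+\frac12\nabla\log\sigma$ and $I(t)\triangleq\int\sigma|\omega|^2$. Then
\begin{equation}\label{weight}
I'(t)\ge\big(2r-\|\partial_t\log\sigma(t)\|_\infty-\|W(t)\|_\infty^2\big)I(t).
\end{equation}
\end{lem}

\begin{proof}
Set $g_j=\sigma^{-1}\sum_i\partial_i(\sigma\omega_{ij})$ and $y_j=\sum_iW_i\omega_{ij}$. Then $\theta=\frac12g-y$ and $|y|\le|W||\omega|$. By \eqref{vort} and integration by parts,
\[
I'=2rI+\int\partial_t\sigma\,|\omega|^2+2\int\sigma\,g\cdot\theta .
\]
The claim follows from $2g\cdot\theta=|g|^2-2g\cdot y\ge-|y|^2$.
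\end{proof}

\begin{thm}\label{thm:pot}
Let Assumptions \ref{as:f} and \ref{as:pot} hold. Every feedback solution with $v$ $\Gamma$-periodic in $x$ is irrotational. Consequently, every bounded classical solution $\cU$ of \eqref{master} that is $\Gamma$-periodic in $x$ is a gradient, and $-\cU$ is a Nash equilibrium for every $\mu_0$.
\end{thm}

\begin{proof}
Fix $t_0>0$, and let $m(t,\cdot)$ be the density of the image of $\mu_t$ on $\T$. For $t\ge t_0$, it lies between two positive constants, by the Gaussian bounds for diffusions with bounded drift \cite{Aro}. Interior estimates, as in Lemma \ref{lem:red}, bound all $x$-derivatives of $m$ and $\partial_tm$ for $t\ge t_0$. Put $W=v+\frac12\nabla\log m$ and $Q=mW$, so that $\partial_tm=\dv Q$. The function
\[
\mathcal E(t)\triangleq\int\Big(\frac12m|v|^2+\frac12v\cdot\nabla m-\frac r2m\log m\Big)-\Phi(m(t))
\]
is bounded on $[t_0,\infty)$. By \eqref{lamb},
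\begin{align*}
\mathcal E'&=\int Q\cdot\partial_tv+\int\dv Q\,\Big(\frac12|v|^2-\frac12\dv v-\frac r2\log m-f\Big)\\
&=\int Q\cdot(rW-\theta)
=r\int m|W|^2+\sum_{i,j}\int\omega_{ij}\Big(\frac12\partial_iQ_j+v_iQ_j\Big).
\end{align*}
Now
\[
\frac12\partial_iQ_j+v_iQ_j=\frac14\partial_{ij}m+\frac12\big(v_j\partial_im+v_i\partial_jm\big)+mv_iv_j+\frac12m\,\partial_iv_j ,
\]
and all terms except the last are symmetric in $(i,j)$. Therefore
\begin{equation}
\mathcal E'=r\int m|W|^2+\frac12\int m|\omega|^2 .
\end{equation}

It follows that $\int_{t_0}^\infty\|W(t)\|_{L^2}^2\rd t<\infty$. Since $W$ is uniformly Lipschitz in $t$ and bounded in $C^2(\T)$, we have $\|W(t)\|_{C^1}\to0$. Hence $\partial_t\log m=\dv W+W\cdot\nabla\log m$ also tends to zero uniformly.

Apply Lemma \ref{lem:weight} with $\sigma=m$. For large $t$ it gives $I'\ge rI$. As $I$ is bounded, $I$ vanishes for large $t$. On $[t_0,\infty)$ it gives $I'\ge-CI$, so $I(t)\le e^{C(T-t)}I(T)=0$ for large $T$. Since $t_0$ is arbitrary, $\omega\equiv0$. Lemmas \ref{lem:red} and \ref{lem:ver} complete the proof.
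\end{proof}

\section{Rotational solutions in dimension three}\label{sec:3d}

We now construct rotational solutions of \eqref{burgers}. From here on $\T\triangleq\R^3/2\pi\Z^3$. We write $\av g$ for the mean of a periodic function and $\Pi g\triangleq g-\av g$. Dot and cross products are extended bilinearly to $\C^3$.

\subsection{Biaxial costs}

Let $\sigma\in C^\infty(\T)$ be positive. For each $b\in\C^3$ there is a unique periodic field $G$ with mean $b$ such that $\curl G=0$ and $\dv(\sigma G)=0$. The effective conductivity $A[\sigma]$ is the real, symmetric, positive definite matrix characterized by
\begin{equation}\label{eff}
\curl G=0,\quad\dv(\sigma G)=0\qquad\Longrightarrow\qquad\av{\sigma G}=A[\sigma]\av G ;
\end{equation}
see \cite{BLP,Mil}.

For $f_0\in C^\infty(\T)$, let $\psi$ be the positive eigenfunction of $-\frac12\Delta+f_0$ on $\T$, normalized by $\av{\log\psi}=0$. Then $\phi_0\triangleq\log\psi^2$ satisfies
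\begin{equation}\label{ground}
\Pi\Big[\Delta\phi_0+\frac12|\nabla\phi_0|^2-4f_0\Big]=0 .
\end{equation}

\begin{defn}
Put $A_\pm\triangleq A[e^{\pm\phi_0}]$ and $R\triangleq A_+A_-^{-1}$. We call $f_0$ \emph{biaxial} if $R$ has three distinct eigenvalues.
\end{defn}

The word comes from crystal optics, since $A_+$ and $A_-$ will play the roles of permittivity and permeability.

\begin{lem}\label{lem:biaxial}
The biaxial costs form an open dense subset of $C^\infty(\T)$. It contains $sF$ for all sufficiently small $s\ne0$, where
\begin{equation}\label{F}
F(x)\triangleq\cos x_1+\cos x_2+\cos x_3+\cos(x_2+x_3)-\cos(x_1+x_2).
\end{equation}
\end{lem}

\begin{proof}
We use the small-contrast expansion of $A$; compare \cite[Chapter 14]{Mil}. Let $\mathsf P$ be the orthogonal projection onto gradients of periodic functions. It multiplies the $k$-th Fourier coefficient by $P_k=kk^{\top}/|k|^2$, with $P_0=0$. Let $\phi$ be small with mean zero, and let $\delta=e^\phi-1$. The field in \eqref{eff} with $\sigma=e^\phi$ and mean $b$ solves $G=b-\mathsf P(\delta G)$. Hence
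\[
A[e^\phi]b=b+\sum_{n\ge0}\av{\delta(-\mathsf P\delta)^nb}.
\]
This series has no term of degree one in $\phi$. Its term of degree three is
\[
A_3[\phi]=\sum_{k+l+n=0}\hat\phi_k\hat\phi_l\hat\phi_n\Big(\frac16I-P_k+P_kP_n\Big).
\]
Terms of even degree cancel in $A[e^\phi]-A[e^{-\phi}]$, so
\[
A[e^\phi]A[e^{-\phi}]^{-1}=I+2A_3[\phi]+O(\|\phi\|_\infty^4).
\]

For $f_0=sF$, the eigenfunction is smooth in $s$, and \eqref{ground} gives $\phi_0=4s\Delta^{-1}F+O(s^2)$. The leading term has Fourier coefficients $-2s$ at $\pm e_1,\pm e_2,\pm e_3$, then $-s$ at $\pm(e_2+e_3)$, and $s$ at $\pm(e_1+e_2)$. The only triples of these frequencies with sum zero are $\pm\{e_1,e_2,-e_1-e_2\}$ and $\pm\{e_2,e_3,-e_2-e_3\}$. The products of their coefficients are $4s^3$ and $-4s^3$.

The six orderings of a triple contribute the matrix $I-3S+S^2$, where $S=P_k+P_l+P_n$. For the first triple, $S=P+P'$, where $P=I-e_3e_3^\top$ and $P'=P_{e_1+e_2}$. Then $S^2=P+3P'$, and the matrix is $2e_3e_3^\top-I$. For the second triple it is $2e_1e_1^\top-I$. Therefore
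\begin{equation}
R=I+32s^3\operatorname{diag}(-1,0,1)+O(s^4),
\end{equation}
which has distinct eigenvalues for small $s\neq0$.

Openness follows from the continuity of $f_0\mapsto R$. For density, let $\phi_0$ correspond to an arbitrary $f_0$, let $\phi_1$ correspond to a biaxial cost, and put $\phi_\tau=(1-\tau)\phi_0+\tau\phi_1$. The discriminant of the characteristic polynomial of $A[e^{\phi_\tau}]A[e^{-\phi_\tau}]^{-1}$ is real analytic in $\tau\in\R$ and nonzero at $\tau=1$. It is therefore nonzero for small $\tau\ne0$. For these $\tau$, the cost $\frac14\Pi[\Delta\phi_\tau+\frac12|\nabla\phi_\tau|^2]+\av{f_0}$ has the positive eigenfunction $e^{\phi_\tau/2}$ and is biaxial. It tends to $f_0$ as $\tau\to0$.
\end{proof}

\begin{thm}\label{thm:main}
Let $f_0\in C^\infty(\T)$ be biaxial. There are $r_0,C>0$ with the following property. Let $0<r<r_0$ and $N\triangleq\lceil(2r)^{-1/2}\rceil$. Then there is $p\in\R^3$ with $|p|\le Cr^{3/2}$ such that \eqref{burgers} has

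(i) a smooth $2\pi\Z^3$-periodic irrotational solution $v_*$;

(ii) $N$ distinct smooth $2\pi N\Z^3$-periodic rotational solutions $v$, each satisfying
\begin{equation}\label{close}
\|v-v_*\|_\infty\le r,\qquad\|v+\nabla\log\psi\|_\infty\le C\sqrt r .
\end{equation}
\end{thm}

The proof occupies the next two subsections.

\subsection{A steady irrotational dynamo}

With $w=-2v$ and $\lambda=2r$, equation \eqref{burgers} becomes
\begin{equation}\label{W}
\Delta w+(w\cdot\nabla)w-\lambda w=4\nabla f_0+4p .
\end{equation}
Consider fields that are periodic with respect to a sublattice of $2\pi\Z^3$ of full rank. Each can be written as
\begin{equation}\label{hodge}
w=c+\nabla\phi+\curl(-\Delta)^{-1}\Omega,\qquad c=\av w,\quad\av\phi=0,\quad\Omega=\curl w .
\end{equation}
A periodic field with zero curl and divergence is constant, and $(w\cdot\nabla)w=\Omega\times w+\frac12\nabla|w|^2$. Hence \eqref{W} holds, with $4p=\av{\Omega\times w}-\lambda c$, as soon as
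\begin{align}
\Pi\Big[\Delta\phi+\frac12|w|^2-\lambda\phi-4f_0\Big]+\Delta^{-1}\dv(\Omega\times w)&=0,\label{div}\\
L(w)\Omega\triangleq\lambda\Omega-\Delta\Omega+\curl(w\times\Omega)&=0.\label{curl}
\end{align}
We take $\phi\in H^4$ and $\Omega\in H^2$, so that $w\in H^3$. Since $H^2$ is an algebra, the left sides are smooth maps with values in $H^2$ and $L^2$.

At $\Omega=0$, the derivative of \eqref{div} in $\phi$ is
\begin{equation}\label{linphi}
\chi\longmapsto\Pi[\Delta\chi+w\cdot\nabla\chi-\lambda\chi].
\end{equation}
For $\lambda\ge0$ this is an isomorphism between the mean-zero subspaces of $H^4$ and $H^2$, on any of the tori considered. Indeed, it is Fredholm of index zero. If the bracket is constant and $\av\chi=0$, evaluating it at a maximum and a minimum of $\chi$ shows that the constant is zero. The strong maximum principle then gives $\chi=0$.

By \eqref{ground} and the implicit function theorem, \eqref{div} with $\Omega=0$ has a solution $\phi_{c,\lambda}\in H^4(\T)$ for $(c,\lambda)$ near zero. It depends smoothly on $(c,\lambda)$, and $\phi_{0,0}=\phi_0$. Thus
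\[
w_{c,\lambda}\triangleq c+\nabla\phi_{c,\lambda}
\]
is an irrotational solution of \eqref{W} with $4p=-\lambda c$. We look for $c$ such that $L(w_{c,\lambda})$ has a kernel.

Write $w=w_{c,\lambda}$ and $\sigma=e^{\phi_{c,\lambda}}$. For $q\in\R^3$, put $\nabla_q\triangleq\nabla+iq$ and $\Delta_q\triangleq\nabla_q\cdot\nabla_q$. For a field $\Omega$ on $\T$ we have $L(w)(e^{iq\cdot x}\Omega)=e^{iq\cdot x}L_q\Omega$, where
\[
L_q\Omega\triangleq\lambda\Omega-\Delta_q\Omega+\nabla_q\times(w\times\Omega).
\]
Let $\X_q^k\triangleq\{\Omega\in H^k(\T;\C^3):\nabla_q\cdot\Omega=0\}$. The operator $L_q:\X^2_q\to\X_q^0$ is a compact perturbation of $1-\Delta_q$, so it is Fredholm of index zero. On $\X_q^2$ it takes the form
\begin{equation}\label{maxwell}
L_q\Omega=\lambda\Omega+\nabla_q\times\bE,\qquad\sigma\bE=(\nabla_q+c)\times\bH,\qquad\bH=\sigma\Omega .
\end{equation}

The first lemma shows that an element of the kernel must contain a long wave.

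\begin{lem}\label{lem:short}
There is $C_0$ such that the following holds for all $(c,\lambda)$ near zero with $\lambda\ge0$, and all $q\in\R^3$. If $0\ne\Omega\in\X_q^2$ and $L_q\Omega=0$, then
\[
\delta\triangleq\min\{|n+q|:n\in\Z^3,\ \hat\Omega_n\ne0\}\le C_0|c| .
\]
\end{lem}

\begin{proof}
The operator $\nabla_q\times$ is symmetric in $L^2$. Pairing \eqref{maxwell} with $\overline\bH$ gives
\begin{equation}\label{energy}
\lambda\av{\sigma|\Omega|^2}+\big\langle\sigma^{-1}(\nabla_q\times\bH+c\times\bH)\cdot\overline{\nabla_q\times\bH}\big\rangle=0 .
\end{equation}
Since $\sigma$ and $\sigma^{-1}$ are uniformly bounded, $\|\nabla_q\times\bH\|_2\le C|c|\,\|\Omega\|_2$. If $\delta>0$, Fourier series give a field $G$ with $\nabla_q\times G=\Omega$ and $\|G\|_2\le\delta^{-1}\|\Omega\|_2$. Then
\[
\av{\sigma|\Omega|^2}=\av{G\cdot\overline{\nabla_q\times\bH}}\le C|c|\,\delta^{-1}\|\Omega\|_2^2 .\qedhere
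\]
\end{proof}

For long waves the problem reduces to a $2\times2$ matrix. For $\kappa\in\Z^3\setminus\{0\}$, let $\kappa^\perp\triangleq\{b\in\C^3:\kappa\cdot b=0\}$.

\begin{lem}\label{lem:long}
Fix $\kappa\in\Z^3\setminus\{0\}$. Let $(\vartheta,c,\lambda)\in\R\times\R^3\times\R$ be near zero, and let $q=\vartheta\kappa$.

(i) The operator $\Pi L_q$ is an isomorphism between the mean-zero subspaces of $\X^2_q$ and $\X_q^0$. For each $b\in\kappa^\perp$ there is a unique $\Omega^b\in\X_q^2$ with mean $b$ such that $L_q\Omega^b$ is constant. The formula $L_q\Omega^b=M(\vartheta,c,\lambda)b$ defines an endomorphism $M$ of $\kappa^\perp$. Both $\Omega^b$ and $M$ are smooth in $(\vartheta,c,\lambda)$.

(ii) For each $j\in\Z$, the map $M_j(\eta,\hat c,\hat\lambda)\triangleq\eta^{-2}M(\eta j,\eta\hat c,\eta^2\hat\lambda)$ extends smoothly to $\eta=0$, and
\begin{equation}\label{hom}
M_j(0,\hat c,\hat\lambda)b=\hat\lambda b+ij\,\kappa\times A_+^{-1}\big(\zeta\times A_-^{-1}b\big),\qquad\zeta\triangleq\hat c+ij\kappa .
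\end{equation}
\end{lem}

\begin{proof}
(i) First consider $\Pi L_q$ on all mean-zero fields in $H^2(\T;\C^3)$, where it is Fredholm of index zero. We have
\begin{equation}\label{divL}
\nabla_q\cdot L_q\Omega=(\lambda-\Delta_q)\nabla_q\cdot\Omega .
\end{equation}
At $(\vartheta,c,\lambda)=0$ we have $\Pi L_0=L_0$. A mean-zero element of its kernel is divergence free by \eqref{divL}, and so vanishes by Lemma \ref{lem:short}. Hence $\Pi L_q$ is invertible on mean-zero fields for parameters near zero, with a smooth inverse. By \eqref{divL}, this inverse preserves the condition $\nabla_q\cdot\Omega=0$. Now take $\Omega^b=b-(\Pi L_q)^{-1}\Pi L_qb$. If $\bE$ and $\bH$ are associated with $\Omega^b$ by \eqref{maxwell}, then
\begin{equation}\label{split}
\Pi[\lambda\Omega^b+\nabla_q\times\bE]=0,\qquad Mb=\lambda b+iq\times\av\bE\in\kappa^\perp .
\end{equation}

(ii) At $\eta=0$ we have $L_0\Omega^b=0$, so \eqref{energy} gives $\curl\bH=0$ and $\bE=0$. The field $e^{-\phi_0}\bH=\Omega^b$ is divergence free with mean $b$. Thus $\av\bH=A_-^{-1}b$ by \eqref{eff}.

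Let a dot denote the derivative in $\eta$ at $\eta=0$. Since $\bE=0$ there, \eqref{split} and \eqref{maxwell} give
\[
\curl\dot\bE=0,\qquad e^{\phi_0}\dot\bE=\curl\dot\bH+\zeta\times\bH .
\]
The last field is divergence free, because $\dv(\zeta\times\bH)=-\zeta\cdot\curl\bH=0$. By \eqref{eff} again, $A_+\av{\dot\bE}=\zeta\times A_-^{-1}b$. Finally, $\av\bE$ is smooth in $(\eta,\hat c,\hat\lambda)$ and vanishes at $\eta=0$. So $\eta^{-1}\av\bE$ is smooth, and \eqref{split} gives \eqref{hom}.
\end{proof}

Biaxiality is used only in the next lemma.

\begin{lem}\label{lem:det}
Let $f_0$ be biaxial. There are $\kappa\in\Z^3$ with coprime entries and $c_*\in\R^3$ such that the functions $D_j(\hat c)\triangleq\det M_j(0,\hat c,1)$ satisfy:

(i) $D_1(c_*)=0$, and the differential of $D_1:\R^3\to\C$ at $c_*$ is onto;

(ii) $D_j(c_*)\ne0$ for all integers $j$ with $|j|\ge2$.
\end{lem}

\begin{proof}
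Put $z=A_+\zeta/\det A_+$. Since $A_+$ is symmetric, $A_+^{-1}(\zeta\times y)=z\times A_+y$ for every $y$. Thus \eqref{hom} reads
\[
M_j(0,\hat c,1)=I-ij\,T|_{\kappa^\perp},\qquad T\triangleq\big((\kappa\cdot z)I-z\kappa^\top\big)R .
\]
Define three linear forms in $\zeta$, with real coefficients, by
\[
\ell_0(\zeta)=\kappa\cdot z,\qquad\ell_1(\zeta)=\kappa\cdot\big((\tr R)I-R\big)z,\qquad\ell_2(\zeta)=\kappa\cdot(\adj R)z ,
\]
where $\adj$ denotes the adjugate. The range of $T$ lies in $\kappa^\perp$. Hence its restriction to $\kappa^\perp$ has trace $\tr T=\ell_1$ and determinant $\tr\adj T$. Since $\adj((\kappa\cdot z)I-z\kappa^\top)=(\kappa\cdot z)z\kappa^\top$, this determinant is $\ell_0\ell_2$. With $\nu_k\triangleq\ell_k(\kappa)$ and $\gamma_k\triangleq\ell_k(\hat c)$, we obtain
\begin{equation}\label{Dj}
D_j(\hat c)=1+(j^2\nu_1-ij\gamma_1)+(j^2\nu_0-ij\gamma_0)(j^2\nu_2-ij\gamma_2).
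\end{equation}

We have $R=A_+^{1/2}\tilde RA_+^{-1/2}$, where $\tilde R=A_+^{1/2}A_-^{-1}A_+^{1/2}$ is symmetric and positive definite. The matrices $(\tr\tilde R)I-\tilde R$ and $\adj\tilde R$ are also positive definite. Therefore $\nu_0,\nu_1,\nu_2>0$.

Since $R$ has distinct real eigenvalues, the vectors $\kappa$, $R^\top\kappa$, $(R^\top)^2\kappa$ are independent for all $\kappa$ outside three planes. Choose such a $\kappa\in\Z^3$ with coprime entries. By the Cayley--Hamilton theorem, $\adj R$ is a monic quadratic polynomial in $R$. Hence $\ell_0,\ell_1,\ell_2$ are independent, and we may use $(\gamma_0,\gamma_1,\gamma_2)$ as coordinates of $\hat c$. Define $c_*$ by
\[
\gamma_0=\gamma_2=(1+\nu_1+\nu_0\nu_2)^{1/2},\qquad\gamma_1=-(\nu_0+\nu_2)\gamma_0 .
\]
Then \eqref{Dj} gives
\[
\operatorname{Re}D_1(c_*)=0,\qquad\operatorname{Im}D_j(c_*)=-j(j^2-1)(\nu_0+\nu_2)\gamma_0 .
\]
Finally, $\partial_{\gamma_1}D_1=-i$ and $\partial_{\gamma_0}D_1=-\gamma_2-i\nu_2$ are independent over $\R$ at $c_*$.
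\end{proof}

\subsection{Construction of the solutions}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\kappa$ and $c_*$ from Lemma \ref{lem:det}, and $n_0\in\Z^3$ with $n_0\cdot\kappa=1$. Recall that $\lambda=2r$ and $N=\lceil\lambda^{-1/2}\rceil$. Put $\eta=1/N$ and $\hat\lambda=\lambda N^2$, so that $(\eta,\hat\lambda)\to(0,1)$ as $r\to0$.

\medskip\noindent\emph{Step 1: choice of the mean flow.}
By Lemmas \ref{lem:long} and \ref{lem:det} and the implicit function theorem, for small $r$ there is $\hat c_r$ with
\[
\det M_1(\eta,\hat c_r,\hat\lambda)=0,\qquad\hat c_r\to c_*\quad\text{as }r\to0 .
\]
The differential of $\det M_1$ in $\hat c$ at this point is still onto $\C$. Put $c_r=\hat c_r/N$, so that $|c_r|\le C\sqrt r$.

Let $\Gamma_N\triangleq\{y\in2\pi\Z^3:\kappa\cdot y\in2\pi N\Z\}$. This lattice contains $2\pi N\Z^3$, and its frequency lattice is $\Z^3+\Z\kappa/N$. Let $\X^k$ be the space of real, $\Gamma_N$-periodic, divergence-free $H^k$ fields with mean zero. An element of its complexification has a unique decomposition
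\[
\sum_{-N/2<j\le N/2}e^{iq_j\cdot x}\Omega_j,\qquad q_j\triangleq j\kappa/N,\quad\Omega_j\in\X^k_{q_j},\quad\av{\Omega_0}=0 .
\]
The operator $L(w_{c_r,\lambda})$ acts on the $j$-th component as $L_{q_j}$.

\medskip\noindent\emph{Step 2: the components $j\ne\pm1$.}
We claim that $L_{q_j}$ is bijective on each of these components when $r$ is small. It has index zero there, so it suffices to prove injectivity. For $n\in\Z^3$ and $|j|\le N/2$,
\[
|n+q_j|\ge\frac{|n_0\cdot n+j/N|}{|n_0|}\ge\frac{|j|}{N|n_0|}.
\]
Fix an integer $j_0\ge C_0|n_0|(|c_*|+1)$. Lemma \ref{lem:short} gives injectivity for $|j|>j_0$. It also covers $j=0$, where $\av{\Omega_0}=0$ implies $\delta\ge1$.

For the finitely many $j$ with $2\le|j|\le j_0$, we use Lemma \ref{lem:long}. An element of the kernel has mean $b\in\kappa^\perp$, so it equals $\Omega^b$ and $M_j(\eta,\hat c_r,\hat\lambda)b=0$. The determinant of this matrix tends to $D_j(c_*)\ne0$. Thus $b=0$ for small $r$, which proves the claim. From now on we fix such an $r$, with $N\ge3$.

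\medskip\noindent\emph{Step 3: the component $j=1$.}
Write $M(c)=M(1/N,c,\lambda)$. By Jacobi's formula, the differential of $\det M$ at $c_r$ is
\[
\dot c\longmapsto\tr\big(\adj M(c_r)\,M'(c_r)[\dot c]\big),
\]
where dots now denote variations. It is onto $\C$ by Step 1, so $\adj M(c_r)\ne0$ and $M(c_r)$ has rank one. We can therefore write $\adj M(c_r)=\ell(\cdot)\,b$, where $b$ spans the kernel of $M(c_r)$ and $\ell$ is a linear form whose kernel is the range of $M(c_r)$. Then $\dot c\mapsto\ell(M'(c_r)[\dot c]\,b)$ is onto $\C$. Consequently
\begin{equation}\label{onto}
(\dot b,\dot c)\longmapsto M(c_r)\dot b+M'(c_r)[\dot c]\,b
\end{equation}
maps $\kappa^\perp\times\R^3$ onto $\kappa^\perp$.

Consider the map $(\Omega,c)\mapsto L_{q_1}\Omega$ from $\X_{q_1}^2\times\R^3$ to $\X^0_{q_1}$. It vanishes at $(\Omega^b,c_r)$. Differentiating the identity $L_{q_1}\Omega^b=M(c)b$ in $(b,c)$ and using \eqref{onto}, we see that the range of its differential contains $\kappa^\perp$. The range also contains $L_{q_1}\tilde\Omega$ for every mean-zero $\tilde\Omega\in\X^2_{q_1}$. By Lemma \ref{lem:long}(i), the differential is onto $\X_{q_1}^0$.

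For a real field, the component $j=-1$ is the conjugate of the component $j=1$. Put $\Omega_*\triangleq2\operatorname{Re}(e^{iq_1\cdot x}\Omega^b)\in\X^2$. Together with Step 2, we have shown that
\begin{equation}\label{sub}
(\Omega,c)\longmapsto L(w_{c,\lambda})\Omega,\qquad\X^2\times\R^3\to\X^0,
\end{equation}
vanishes at $(\Omega_*,c_r)$ and has a surjective differential there.

\medskip\noindent\emph{Step 4: the nonlinear equation.}
Since \eqref{linphi} is invertible on $\R^3/\Gamma_N$, equation \eqref{div} determines $\phi$ as a smooth function of $(\Omega,c)\in\X^2\times\R^3$ near $(0,c_r)$. Let $\mathsf W(\Omega,c)$ be the resulting field \eqref{hodge}. By local uniqueness, $\mathsf W(0,c)=w_{c,\lambda}$. As in \cite{CR}, we divide \eqref{curl} by the amplitude and consider
\[
\mathcal G(\Omega,c,\tau)\triangleq L\big(\mathsf W(\tau\Omega,c)\big)\Omega\in\X^0 .
\]
At $\tau=0$ this is the map \eqref{sub}. Apply the implicit function theorem on the orthogonal complement of the kernel of its differential. It gives a continuous curve $(\Omega(\tau),c(\tau))$ through $(\Omega_*,c_r)$ with $\mathcal G(\Omega(\tau),c(\tau),\tau)=0$.

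The field $w^\tau\triangleq\mathsf W(\tau\Omega(\tau),c(\tau))$ has curl $\tau\Omega(\tau)$ and satisfies \eqref{div} and \eqref{curl}. It therefore solves \eqref{W} for some $p=p(\tau)$, and it is smooth by elliptic regularity. As $\tau\to0$, we have $w^\tau\to w_{c_r,\lambda}$ in $H^3$ and $4p(\tau)\to-\lambda c_r$.

Put $v=-\frac12w^\tau$ and $v_*=-\frac12w_{c',\lambda}$, where $c'=-4p(\tau)/\lambda$. Both are smooth solutions of \eqref{burgers} with $p=p(\tau)$, and both converge uniformly to $-\frac12w_{c_r,\lambda}$ as $\tau\to0$. Moreover $|c_r|\le C\sqrt r$ and $w_{0,0}=2\nabla\log\psi$. For small $\tau\ne0$ we thus obtain $|p|\le Cr^{3/2}$ and \eqref{close}.

For such $\tau$, the component $j=1$ of $\curl v$ is nonzero. Translation by $2\pi kn_0$ preserves \eqref{burgers} and \eqref{close}, and multiplies this component by $e^{2\pi ik/N}$. The translates with $k=0,\dots,N-1$ are therefore $N$ distinct rotational solutions.
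\end{proof}

\begin{rem}
The order $r^{3/2}$ cannot be lowered for solutions this close to the optimal feedback. Let $v_*$ be an irrotational and $v$ a rotational solution of \eqref{burgers}, with a common period lattice. Averaging \eqref{burgers} gives $\av{v_*}=p/r$, so $v_*=p/r-\frac12\nabla\log\sigma$ with $\sigma$ periodic. In Lemma \ref{lem:weight} we then have $I'=0$, $I>0$ and $W=v-v_*+p/r$. Hence
\[
|p|\ge r\big(\sqrt{2r}-\|v-v_*\|_\infty\big).
\]
\end{rem}

\subsection{Consequences for mean field games}

We can now show that the restriction on the dimension in Theorem \ref{thm:2d} is sharp.

\begin{cor}\label{cor:main}
Let $d\ge3$, $r>0$ and $n\ge1$. There is a cost $f$, independent of $\mu$ and satisfying Assumption \ref{as:f} and \eqref{mono}, with the following properties.

(i) Besides the gradient of the value function, \eqref{master} has at least $n$ bounded classical solutions that are not gradients.

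(ii) For each of these $n$ solutions $\cU$ and each initial state $\xi$, the feedback $-\cU$ generates a solution of \eqref{fbsde} with bounded $Y$ and $Z$, and is not optimal. In particular, $-\cU$ is not a Nash equilibrium for any $\mu_0$.

(iii) Weak uniqueness in $L_r^2$ fails for \eqref{fbsde} for every initial law.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main} with a discount rate $r'$ so small that $N\ge n$. If $v(x)$ solves \eqref{burgers} with rate $r'$ and cost $f(x)=f_0(x)+p\cdot x$, then $\rho v(\rho x)$ solves it with rate $\rho^2r'$ and cost $\rho^2f(\rho x)$. Choose $\rho^2=r/r'$. For $d>3$, let all functions be independent of $x_4,\dots,x_d$, and set the additional components of the fields to zero. The resulting $v_*$ and $v$ are bounded classical solutions of \eqref{master} that do not depend on $\mu$. By Lemma \ref{lem:ver}, $v_*$ is the gradient of the value function. This proves (i).

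By Lemma \ref{lem:red}, each $v$ gives a solution $(X,v(X),\nabla v(X))$ of \eqref{fbsde}. By \eqref{gap}, its cost exceeds the minimum by
\[
\frac12\,\E\int_0^\infty e^{-rt}|v-v_*|^2(X_t)\,\rd t .
\]
This is positive, because $v\ne v_*$ and $X_t$ has full support for $t>0$. For the same reason, the law of $(X_1,v(X_1))$ is not carried by the graph of $v_*$, which gives (iii).
\end{proof}

The costs in Theorem \ref{thm:main} violate Assumption \ref{as:pot} only through the term $p\cdot x$. We end with a periodic game showing that the potential structure cannot be dropped from the first assertion of Theorem \ref{thm:pot} either.

\begin{eg}\label{eg:wave}
Take $f_0=sF$, with $F$ as in \eqref{F} and $s\ne0$ small and fixed. For small $r$, let $\bar v$ and $p$ be a rotational solution and its slope from Theorem \ref{thm:main}. Let $\bar m$ be the invariant probability of the diffusion with drift $-\bar v$ on $\R^3/2\pi N\Z^3$. For $k\in\Z^3$, put $m_k\triangleq\int e^{-ik\cdot x}\bar m(\rd x)$.

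For $\varphi\in C^\infty(\T)$ we have $\int(\frac12\Delta\varphi-\bar v\cdot\nabla\varphi)\,\rd\bar m=0$. By \eqref{close}, every limit point as $r\to0$ of the image of $\bar m$ on $\T$ is invariant for the drift $\nabla\log\psi$. Its density is thus proportional to $\psi^2=e^{\phi_0}$, which is even. At each of the ten frequencies of $F$, it follows that $m_k$ converges to a real number of the form $-4s\hat F_k/|k|^2+O(s^2)$, which is nonzero. For small $r$ we may therefore define a real trigonometric polynomial and a cost by
\[
K(x)\triangleq\sum_{\hat F_k\ne0}\frac{s\hat F_k}{m_k}\,e^{ik\cdot x},\qquad f(x,\mu)\triangleq\int K(x-y)\,\mu(\rd y).
\]

Let $\xi$ be bounded, with a law whose image on $\R^3/2\pi N\Z^3$ is $\bar m$. Put
\[
v(t,x)\triangleq\bar v(x-tp/r)-p/r ,
\]
and let $X$ start from $\xi$ with drift $-v$. The process $X_t-tp/r$ has drift $-\bar v$, so its law on the torus is $\bar m$ at all times. Hence $f(x,\cL_{X_t})=f_0(x-tp/r)$, and \eqref{burgers} shows that $(v,\cL_X)$ solves \eqref{system}. This feedback solution is periodic and rotational. As $r\to0$, the kernel $K$ converges to an even kernel, for which Theorem \ref{thm:pot} excludes such solutions at every discount rate.
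\end{eg}

\end{document}
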